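# Inconsistency of Design-adapted Wavelets in a Hölder Autoregression with Two-point Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that Haar thresholding on the empirical quantile partition does not extend from i.i.d. designs to all stationary ergodic autoregressions. Given any sequence $\gamma_N\to\infty$, we construct such an autoregression with i.i.d. errors $\pm1/2$, a uniform marginal law, and an autoregression function $m$ which is Hölder of every order below one. Along a subsequence of sample sizes, and with probability tending to one, the errors listed in the order of their regressors form at most $\gamma_N$ runs. No bounded sequence can take the place of $\gamma_N$. For $\gamma_N=\log N$, the wavelet estimator with its usual tuning converges along this subsequence to $m+1/2$ instead of $m$. If $m$ may depend on $N$, it can be taken piecewise linear, and the failure occurs along all dyadic sample sizes. We also give two conditions under which thresholding keeps its near-optimal rate in the empirical norm.

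Key words: autoregression, concomitants, ergodicity, nearest neighbours, Unbalanced Haar wavelets, wavelet thresholding.

## 1 Introduction

Wavelet thresholding was developed for equidistant designs ([DJ]). Delouille, Franke and von Sachs [DFvS] carried it over to the model $Y_t=m(X_t)+Z_t$, with i.i.d. regressors independent of the i.i.d. errors, by building the Unbalanced Haar basis of [GS] on the empirical quantiles. They give the rate $(\log N/N)^{2\beta/(2\beta+1)}$ under four assumptions:

- (A1) the design density is continuous and bounded away from zero on an interval;
- (A2) $m$ is $\beta$-Hölder with $1/2<\beta<1$;
- (A3) $m$ has bounded variation;
- (A4) the errors have moments of all orders.

They also suggest applying the method to the autoregression
$$X_t=m(X_{t-1})+Z_t,\qquad t\ge1.\tag{1}$$

Their proof uses the fact that the errors remain i.i.d. when they are listed in the order of the regressors ([DFvS], Section 4.1). This is lost in (1), because each error influences the ranks through the later observations. The loss may look harmless. For a stationary solution and a fixed interval $I$, the sum $\sum_t Z_{t+1}1_I(X_t)$ is a martingale with the same variance as under an i.i.d. design.

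We show that the loss can be as large as ergodicity permits. In one fixed ergodic autoregression satisfying (A1), (A2) and (A4), with errors $\pm1/2$, ordering the regressors almost sorts the errors along a subsequence of sample sizes. The noise then looks like a step function, which the estimator reproduces. Assumption (A3) can be met as well if $m$ varies with $N$ inside a fixed Hölder ball, although we obtain no uniform bound on the variation.

Positive results for (1) are known under conditions on the dependence. We refer to [Ho] for wavelet thresholding, [DvS] for design-adapted wavelets, and [Ya] for nearest neighbours. Under ergodicity alone, [YGKM] obtain consistent truncated partitioning and kernel estimators for Lipschitz regression functions, and report that their technique does not reach nearest neighbours.

The closest negative result known to us is that of Györfi, Morvai and Yakowitz [GMY], who show that partitioning estimators can be inconsistent for ergodic series with uniform marginals. Their processes are deterministic, and their partitions are chosen so that many cells contain no data. Here the errors are additive and i.i.d., the cells are intervals with equal numbers of observations, and the estimator fails even at the design points.

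Several ingredients are borrowed. A freely adapted design can sort random signs by bisection: this is the standard proof that half-lines have infinite Littlestone dimension ([Li], [RST15]). Two-point errors are a classical source of non-mixing autoregressions ([An]). The approximation of measure-preserving maps by permutations, and the merging of their cycles, come from ergodic theory (see [AP]). Our contribution is to make a single Hölder function of one variable carry out arbitrarily long bisections, on almost the whole sample, while the process stays ergodic with an exactly uniform marginal.

Section 2 defines the estimator and Section 3 states the results. Section 4 builds Hölder autoregressions from finite ones, and Section 5 inserts the sorting mechanism. The proofs are collected in an appendix.

## 2 Design-adapted wavelets in autoregression

### 2.1 The estimator

In (1) the errors are i.i.d., centred and independent of $X_0$. We observe the pairs $(X_t,Y_t)$ with $Y_t=X_{t+1}$, $0\le t<N$, where $N$ is always a power of two. Let $X_{(1)}\le\dots\le X_{(N)}$ be the ordered regressors, with ties broken by time. The corresponding responses and errors are denoted by $Y_i'$ and $Z_i'$, so that
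$$Y_i'=m(X_{(i)})+Z_i'.$$

Give $\mathbb R^N$ the norm $\|y\|_N^2=N^{-1}\sum_i y_i^2$. The Haar vectors $\varphi_{jk}$ and $\psi_{jk}$ are supported on the $k$-th block of $N2^{-j}$ consecutive ranks. The first equals $2^{j/2}$ on this block, and the second equals $\pm2^{j/2}$ on its two halves. Let $\hat s_{jk}$ and $\hat\alpha_{jk}$ be the corresponding coefficients of $Y'$. For a fixed level $j_0$, the fitted values are
$$\hat m=\sum_k\hat s_{j_0k}\varphi_{j_0k}+\sum_{j=j_0}^{\log_2N-1}\sum_k\delta^{(\cdot)}(\hat\alpha_{jk},\lambda_{jk})\,\psi_{jk}.\tag{2}$$
Here $\delta^{(\cdot)}$ is soft or hard thresholding, and the thresholds $\lambda_{jk}\in[0,\infty]$ may depend on the data.

As a function, $\hat m$ equals its $i$-th fitted value on $[X_{(i)},X_{(i+1)})$. Outside the range of the data it may be zero or the nearest fitted value. We use both losses considered in [DFvS]: the loss $\|\hat m-m\|_N$ at the design points, and the loss in $L_2(dF)$, where $F$ is the marginal law.

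### 2.2 Conditions on the thresholds

Fix a sequence $\gamma_N\to\infty$. The following conditions involve deterministic sequences $J=J_N\le\log_2N$ and $\lambda=\lambda_N$.

(T1) $\lambda_{jk}\le\lambda$ for all $j<J$, and $\gamma_N(\lambda+2^{-J})\to0$.

(T2) $\lambda_{jk}=\infty$ for all $j\ge J$, and $2^J\lambda^2\to0$.

The tuning in Theorem 3.1(ii) of [DFvS] has $2^J\asymp N^{1-\delta}$ with $0<\delta<1$, and $\lambda=C\sqrt{\log N/N}$. It satisfies both conditions with $\gamma_N=\log N$.

Condition (T1) is much more general. If the thresholds are deterministic and each $\lambda_{jk}$ tends to zero as $N\to\infty$, a diagonal argument gives $J\to\infty$ with $\lambda=\max_{j<J,k}\lambda_{jk}\to0$. Then (T1) holds with $\gamma_N=(\lambda+2^{-J})^{-1/2}$.

## 3 Main results

### 3.1 Assumptions and theorems

Let $\Lambda^\beta(L)$ be the class of functions with $|m(x)-m(y)|\le L|x-y|^\beta$. Except in Theorem 3.5, the errors in (1) satisfy
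$$P(Z_t=1/2)=P(Z_t=-1/2)=1/2.$$
We call $m:[0,2]\to[1/2,3/2]$ *regular* if it has the following two properties.

(H1) $m\in\Lambda^\beta(L_\beta)$ for every $0<\beta<1$, where $L_\beta$ is the numerical constant defined in (3) below.

(H2) The uniform law $F$ on $[0,2]$ is invariant for (1), and the process started from $F$ is ergodic.

For regular $m$ we always consider this stationary process. It satisfies (A1), (A2) and (A4). Let $R_N$ be the number of runs of equal values in $Z_1',\dots,Z_N'$. Under an independent design, $R_N$ is about $N/2$.

**Theorem 3.1** *For every sequence $\gamma_N\to\infty$ there are a regular function $m$ and sample sizes $N_1<N_2<\cdots$ along which the following hold.*

*(i) $P(R_N\le\gamma_N)\to1$.*

*(ii) Every estimator (2) satisfying (T1) has $\|\hat m-Y'\|_N\to0$, and hence*
$$\|\hat m-m\|_N^2\to\operatorname{Var}Z_1=1/4,$$
*in probability.*

*(iii) Every estimator (2) satisfying (T1) and (T2) has*
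$$\|\hat m-(m+1/2)\|_{L_2(dF)}\to0\quad\text{in probability.}$$

*(iv) The conclusions of (ii) and (iii) hold for the average of the responses over the $n$ nearest regressors, whenever $\gamma_Nn/N\to0$.*

Part (i) cannot be improved to a bounded number of runs.

**Proposition 3.2** *For every stationary ergodic solution of (1) with errors $\pm1/2$ and a continuous marginal law, $R_N\to\infty$ almost surely.*

The next result adds (A3) and removes the subsequence, at the price of letting $m$ depend on $N$.

**Theorem 3.3** *For every sequence $\gamma_N\to\infty$ there are regular, piecewise linear functions $m_N$ such that (i)–(iv) hold, with $m=m_N$, along all powers of two.*

Thus, under (T1), the supremum of $\mathcal E\|\hat m-m\|_N^2$ over the ergodic autoregressions in $\Lambda^\beta(L_\beta)$ which satisfy (A1)–(A4) has lower limit at least $1/4$.

In a regression with feedback, the same design also defeats the estimator when the errors are Gaussian.

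**Corollary 3.4** *Take the process of Theorem 3.1 and an independent i.i.d. $\mathcal N(0,1)$ sequence $(G_t)$. The errors $\xi_t=2Z_t|G_t|$ are i.i.d. $\mathcal N(0,1)$, and $\xi_{t+1}$ is independent of the regressors and errors up to time $t$. Let $f$ be continuous on $[0,2]$, and let $\hat f$ be the estimator (2) computed from $Y_t=f(X_t)+\xi_{t+1}$. If (T1), (T2) and $2^J=o(N)$ hold, then along $(N_i)$*
$$\|\hat f-(f+\sqrt{2/\pi})\|_{L_2(dF)}\to0\quad\text{in probability.}$$

We complement these examples with a positive result. It applies the smoothing idea of [RST11] through a standard union bound, and needs neither stationarity nor (A3).

**Theorem 3.5** *Let $1/2\le\beta\le1$ and $m\in\Lambda^\beta(L)$. Let $(X_t)$ follow (1) and stay in a compact interval $S$, with $|Z_t|\le z_0$. Suppose that one of the following holds:*

*(a) $P(Z_1\in I)\le C_0|I|^\rho$ for all intervals $I$ and some $C_0,\rho>0$;*

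*(b) the observations are ranked by $X_t+\zeta_t/N$, where the $\zeta_t$ are i.i.d. uniform on $[0,1]$ and independent of the process. In this case put $C_0=\rho=1$.*

*If $\lambda_{jk}=\kappa\sqrt{\log N/N}$ on all levels, with a constant $\kappa\ge z_0(96/\rho+16)^{1/2}$, then*
$$\mathcal E\|\hat m-m\|_N^2=O\big((\log N/N)^{2\beta/(2\beta+1)}\big),$$
*uniformly in $m$ and in the initial law.*

### 3.2 Plan of the proof

Write $m=T+1/2$ and $D_t=Z_t+1/2\in\{0,1\}$. Then (1) reads
$$X_{t+1}=D_{t+1}+T(X_t).$$
We call $T:[0,2]\to[0,1]$ *balanced* if it maps the uniform law on $[0,2]$ to the uniform law on $[0,1]$. In that case $F$ is invariant.

We expand $X_t$ in rapidly growing bases and define $T$ one digit at a time. A small fraction of the values of each digit is spent on making $T$ Hölder continuous and balanced. On the other values we may impose any permutations we like.

At each stage of the construction, the leading digits form an irreducible finite Markov chain. The digits after them stay frozen during the observation period, and one very deep digit runs a bisection. The sample therefore consists of clusters whose number is fixed before $N$ is chosen. Inside each cluster, the bisection decides the order.

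## 4 The construction: from finite chains to Hölder functions

### 4.1 Skeletons and refinements

For $\nu\ge0$ put
$$M_\nu=2^{\nu^2+5\nu},\qquad K_\nu=M_0M_1\cdots M_\nu,\qquad c_\nu=2M_\nu,\qquad g_{\nu+1}=3(2c_\nu+1),$$
and let $K_{-1}=1$. Since $\log_2K_\nu\sim\nu^3/3$,
$$L_\beta:=17\sup_{\nu\ge0}K_{\nu+1}^\beta/K_{\nu-1}<\infty\qquad(0<\beta<1).\tag{3}$$

A *$\nu$-cell* is an interval $[a/K_\nu,(a+1)/K_\nu)$ with integer index $a$. The cell containing $x$ has index $[x]_\nu=\lfloor K_\nu x\rfloor$. For $\nu\ge1$, the *$\nu$-th digit* of $x$ is
$$[x]_\nu-M_\nu[x]_{\nu-1}\in\{0,\dots,M_\nu-1\}.$$
Its last $g_\nu$ values are called *connecting*, and the others *ordinary*. We have
$$g_\nu/M_\nu\le15M_{\nu-1}/M_\nu\le4^{-\nu}.\tag{4}$$

**Definition 4.1** *A skeleton of generation $\nu$ is a map $\pi:\{0,\dots,2K_\nu-1\}\to\{0,\dots,K_\nu-1\}$ which takes every value exactly twice and satisfies $|\pi(a+1)-\pi(a)|\le c_\nu$.*

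The only skeleton of generation zero is $\pi_0\equiv0$. When a skeleton of generation $\nu$ is given, we abbreviate $K=K_\nu$, $c=c_\nu$, $M=M_{\nu+1}$ and $g=g_{\nu+1}$.

**Lemma 4.2** *For every skeleton $\pi$ there is a map $\tau:\{0,\dots,2KM-1\}\to\{0,\dots,K-1\}$ with the following properties, where $0\le a<2K$ and $0\le u<M$.*

*(R1) $|\tau(aM+u)-\pi(a)|\le c$, and $\tau(aM+u)=\pi(a)$ if $u$ is ordinary.*

*(R2) Consecutive values of $\tau$ differ by at most one.*

*(R3) $\tau$ takes every value exactly $2M$ times.*

*(R4) As $u$ varies, $\tau(aM+u)$ takes each of the values $\pi(a)\pm1$ which lies in $\{0,\dots,K-1\}$.*

Fix such a $\tau$. A *refinement* of $\pi$ is a two-to-one map $\pi'$ from $\{0,\dots,2KM-1\}$ onto $\{0,\dots,KM-1\}$ with $\lfloor\pi'/M\rfloor=\tau$. Refinements exist by (R3). By (R2), each of them is a skeleton of generation $\nu+1$.

We use two kinds of refinement. First, for any permutations $h_0,h_1$ of the ordinary digits there is a refinement with
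$$\pi'(aM+u)=\pi(a)M+h_{\lfloor a/K\rfloor}(u)\qquad\text{for ordinary }u.\tag{5}$$
Indeed, by (R1) and (R3), each value $b$ of $\tau$ is taken at exactly $2g$ indices with a connecting digit. These can be sent two-to-one onto the numbers $bM+u$ with $u$ connecting.

Second, associate with a skeleton $\pi$ the directed graph on $\{0,\dots,K-1\}$ with an edge from $a\bmod K$ to $\pi(a)$ for each $a$. We call $\pi$ *irreducible* if this graph is strongly connected.

**Lemma 4.3** *Every skeleton has an irreducible refinement.*

### 4.2 Passing to a continuous function

We say that $T$ *follows* a skeleton $\pi_\nu$ of generation $\nu$ if, for $X$ uniform on $[0,2]$,
$$P\big([T(X)]_\nu\ne\pi_\nu([X]_\nu)\big)\le4^{-\nu}.$$

**Proposition 4.4**

*(i) For every infinite sequence $\pi_0,\pi_1,\dots$ of successive refinements there is a balanced $T$ which satisfies (H1) and follows every $\pi_\nu$.*

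*(ii) For every finite sequence $\pi_0,\dots,\pi_\nu$ of successive refinements there is a balanced, piecewise linear $T$ which follows $\pi_\nu$ and for which $T+1/2$ is regular.*

## 5 The construction: sorting the errors

### 5.1 A bisection made of permutations

Two features distinguish the next lemma from ordinary bisection. The updates must be permutations, in order to fit into (5). Moreover, the error $D_{t+1}$ paired with $X_t$ cannot affect the fractional part of the process before time $t+2$. We therefore keep consecutive times in different classes.

**Lemma 5.1** *For all integers $N\ge4$ and $q\ge2$ there are a finite totally ordered set $U$, permutations $h_0,h_1$ of $U$, a non-decreasing map $p:U\to\{0,\dots,q-1\}$, and a subset $U_0$ with $|U_0|\ge(1-3/N)|U|$, with the following property.*

*Let $v_0\in U_0$, let $d_0,\dots,d_N\in\{0,1\}$, and put $v_{t+1}=h_{d_t}(v_t)$. Then $v_0,\dots,v_{N-1}$ are distinct, and $p(v_t)\equiv p(v_0)+t\pmod q$. Among the $v_t$ with a common value $p(v_t)<q-1$, those with $d_{t+1}=1$ all precede those with $d_{t+1}=0$. For the value $q-1$ the order is reversed.*

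Let $q_\nu$ be the smallest prime above $K_\nu$, and put $r_\nu=4K_\nu q_\nu$. We call a sample of size $N$ *$\nu$-sorted* if its regressors are distinct points of $[0,2)$ and each of the $2K_\nu$ cells of generation $\nu$ satisfies the following conditions.

(S1) The regressors in the cell lie in an interval of length at most $4^{-\nu}/K_\nu$. Their number differs from $N/(2K_\nu)$ by at most $4^{-\nu}N/(2K_\nu)$.

(S2) Read from left to right, their errors form at most $2q_\nu$ runs. The first and the last run consist of the value $+1/2$ and have length at least $N/(2r_\nu)$.

In particular, a $\nu$-sorted sample has $R_N\le r_\nu$.

**Proposition 5.2** *Let $\pi_0,\dots,\pi_\nu$ be successive refinements, with $\nu\ge1$ and $\pi_\nu$ irreducible. For every sufficiently large $N$, the sequence can be continued to some $\pi_\mu$ with the following property. Whenever $T$ is balanced and follows $\pi_\mu$, the stationary sample of size $N$ is $\nu$-sorted with probability at least $1-5\cdot4^{-\nu}$.*

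### 5.2 The estimator on a sorted sample

**Lemma 5.3** *Let the sample be $\nu$-sorted. Put $r=r_\nu$ and $\omega=\sup\{|m(x)-m(y)|:|x-y|\le2/K_\nu\}$.*

*(i) If $\lambda_{jk}\le\lambda$ for $j<J$, then*
$$\|\hat m-Y'\|_N^2\le2\omega^2+7r\lambda+4r2^{-J}.$$

*(ii) If in addition $\lambda_{jk}=\infty$ for $j\ge J$, $J\ge j_0$ and $2^J\ge2r$, then*
$$\|\hat m-m-1/2\|_{L_2(dF)}\le3\lambda2^{J/2}+\omega+2(4^{-\nu}+1/K_\nu)^{1/2}.$$

*(iii) If $2rn\le N$, the $n$-nearest-neighbour estimator satisfies $\|\hat m-Y'\|_N^2\le\omega^2+8rn/N$, and also the bound in (ii) with $\lambda=0$.*

### 5.3 Concluding remarks

By (S2), the process of Theorem 3.1 satisfies, along $(N_i)$ and with probability tending to one,
$$\sup_x\Big|\sum_{t<N}Z_{t+1}1\{X_t\le x\}\Big|\ge\frac{N}{4\gamma_N}.$$
For each fixed $x$ the sum has variance at most $N/4$. So for $\gamma_N=\log N$, the marked empirical process used for model checks in [KS] is not tight under the normalisation $N^{-1/2}$. A bounded marginal density and i.i.d. bounded errors do not suffice for its functional limit theorem.

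We do not claim that the function of Theorem 3.1 has bounded variation, or that the variations in Theorem 3.3 are bounded uniformly in $N$. We leave open whether one fixed Lipschitz function, or one fixed function of bounded variation, can make the estimator inconsistent under (A1).

## 6 Appendix

### 6.1 Proofs for Section 4

We use the following standard criterion. A stationary Markov chain is ergodic if and only if every Borel set $A$ with $1_A(X_1)=1_A(X_0)$ almost surely has probability zero or one. Such sets are called invariant.

**Proof of Lemma 4.2:**
Let $\phi:\mathbb Z\to\{0,\dots,K-1\}$ be the $2K$-periodic map with $\phi(z)=z$ for $0\le z<K$ and $\phi(-1-z)=\phi(z)$. It is 1-Lipschitz. We claim that, for every $b$,
$$\#\{(b',i):0\le b'<K,\ |i|\le c,\ \phi(b'+i)=b\}=2c+1.\tag{6}$$
Indeed, $\phi(b'-i)=\phi(-1-b'+i)$. As $b'$ varies, the numbers $b'+i$ and $-1-b'+i$ together fill one period, on which $\phi$ takes the value $b$ twice. Summing over $|i|\le c$ counts each pair in (6) twice and gives $2(2c+1)$.

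Put $\pi(2K)=\pi(2K-1)$. For each $a$, walk on $\mathbb Z$ in unit steps from $\pi(a)$ down to $\pi(a)-c$, then up to $\pi(a)+c$, then down to $\pi(a+1)$. Every integer of $[\pi(a)-c,\pi(a)+c]$ is visited between one and three times. Repeat entries in place until each occurs exactly three times. This gives a sequence $z_1,\dots,z_g$ with $z_1=\pi(a)$, $z_g=\pi(a+1)$ and steps of size at most one.

Let $\tau(aM+u)=\pi(a)$ for ordinary $u$. On the connecting digits let $\tau$ take the values $\phi(z_1),\dots,\phi(z_g)$ in turn. Properties (R1), (R2) and (R4) are immediate. Since $\pi$ is two-to-one, (6) shows that each value is taken $2(M-g)+2\cdot3(2c+1)=2M$ times. □

**Proof of Lemma 4.3:**
In the graph of a refinement, all in-degrees and out-degrees equal two. Hence its connected components are strongly connected, and every edge lies on a cycle. Choose a refinement $\pi'$ with the fewest components.

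Suppose that two vertices of one block $\{bM,\dots,bM+M-1\}$ lie in different components. Choose one edge entering each of them, and exchange the end points of these two edges. The result is again a refinement. Removing an edge of a cycle does not disconnect a component, and the new edges join the two components. This contradicts minimality, so each block lies in a single component.

For $b<K-1$, choose $a$ with $\pi(a)=b$. The edges with indices $aM+u$ all start in block $a\bmod K$. By (R1) and (R4), they reach both block $b$ and block $b+1$. Thus all blocks lie in the same component. □

**Proof of Proposition 4.4:**
(i) On $[0,2)$, let $T_\nu$ translate each $\nu$-cell $a$ onto the $\nu$-cell $\pi_\nu(a)$. Each $T_\nu$ is balanced. By (R1),
$$|T_{\nu+1}-T_\nu|\le(c_\nu+1)/K_\nu\le3/K_{\nu-1}.\tag{7}$$
So $T_\nu$ converges uniformly to a balanced map $T$, and $|T-T_\nu|\le7/K_{\nu-1}$.

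Let $1/K_{\nu+1}<|x-y|\le1/K_\nu$. Then $x$ and $y$ lie in equal or adjacent $\nu$-cells, so $|T_\nu(x)-T_\nu(y)|\le(c_\nu+1)/K_\nu$. Therefore
$$|T(x)-T(y)|\le17/K_{\nu-1}\le L_\beta|x-y|^\beta.\tag{8}$$
For $|x-y|>1$ the Hölder bound is trivial. We extend $T$ to $x=2$ by continuity.

Suppose that all digits of $x$ beyond the $\nu$-th are ordinary. By (R1), the cells $\pi_l([x]_l)$, $l\ge\nu$, are then nested. So $T(x)$ lies in the closure of the $\nu$-cell $\pi_\nu([x]_\nu)$. Since $T$ is balanced, $T(X)$ is almost surely not an end point of a cell. By (4), the exceptional probability is at most $\sum_{l>\nu}4^{-l}\le4^{-\nu}$.

(ii) Write $\pi=\pi_\nu$, put $\pi(2K)=\pi(2K-1)$, and let $\eta=g/M$. We define a continuous function $\widetilde T$ on $[0,2K]$.

On $[a,a+1-\eta]$ it rises linearly from $\pi(a)$ to $\pi(a)+1$. On $[a+1-\eta,a+1]$ it moves down to $\pi(a)-c$, up to $\pi(a)+c+1$, and down to $\pi(a+1)$. In this second part, each of the $2c+1$ unit intervals of the range is crossed between one and three times. We give each of them the total time $\eta/(2c+1)$, shared equally among its crossings, each made at constant speed. All slopes then have modulus between $1/(1-\eta)$ and $M$.

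Let $\Phi$ be the even 2-periodic extension of the identity on $[0,1]$, and put $T(x)=\Phi(\widetilde T(Kx)/K)$. Up to end points, $\Phi$ maps the $\nu$-cell $z$ isometrically onto the $\nu$-cell $\phi(z)$. Hence $T$ is balanced by (6). It follows $\pi$ because $\eta\le4^{-\nu}$.

The bound (7) holds with $T$ in place of $T_{\nu+1}$. So the argument for (8), applied in generations $0,\dots,\nu$, covers all $|x-y|>1/K_{\nu+1}$. For smaller distances,
$$|T(x)-T(y)|\le M|x-y|\le(K_{\nu+1}^\beta/K_\nu)\,|x-y|^\beta.$$
This proves (H1).

It remains to prove ergodicity. Cells are now $\nu$-cells, and all relations between sets hold up to null sets. Let $A$ be invariant with positive measure. Then $1_A(x)=1_A(T(x))=1_A(T(x)+1)$ almost everywhere.

Each cell is divided into finitely many pieces which $T$ maps linearly onto cells. By induction the same is true of the iterate $T^l$, with pieces of length at most $(1-\eta)^l/K$. The relative measure of $A$ in such a piece equals its relative measure in the image cell. Consider the pieces containing a density point of $A$. As there are finitely many cells, some cell is contained in $A$.

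Let $A'$ be the union of the cells contained in $A$. Its parts in $[0,1]$ and $[1,2]$ are translates of each other. Since $T$ maps cells onto unions of cells, $A'\subset T^{-1}(A')$. Both sets have the same measure because $T$ is balanced, so they are equal.

If the cell $b<K$ lies in $A'$, it follows that any cell $a$ with $\pi(a)=b$ lies in $A'$. The image of $a$ contains the neighbours of $b$ in $[0,1]$, so these lie in $A'$ too. Hence $A'=[0,2]$. □

### 6.2 Proofs for Section 5

**Proof of Lemma 5.1:**
Let $U$ consist of the pairs $(s,w)$, where $s\in\{0,\dots,N^2-1\}$ is a clock and $w=(w_0,\dots,w_{N^2-1})$ has entries in $\{0,\dots,N^3-1\}$. The map $h_d$ adds $2d-1$ to $w_s$ modulo $N^3$, and then adds one to $s$ modulo $N^2$. It is a permutation.

Let $U_0$ be the set where $s<N^2-N$ and no entry of $w$ equals $0$ or $N^3-1$. Its complement has relative size at most $1/N+2/N$. From a starting point in $U_0$, no reduction modulo $N^2$ or $N^3$ occurs during $N$ steps.

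Put $p(s,w)=s\bmod q$, and order $U$ first by $p$. Within the class $p$, compare the words $(w_l)_{l\equiv p+1\ (\mathrm{mod}\ q)}$ lexicographically, smaller indices being more significant. Use the increasing order if $p<q-1$ and the decreasing order if $p=q-1$. Break the remaining ties arbitrarily. The congruence for $p(v_t)$ is clear.

Let $t<t'<N$ belong to the same class $p$, and let $s$ be the clock at time $t$. Then $t'-t\ge q\ge2$. Between the two times, exactly the entries $s,\dots,s+t'-t-1$ change. The first of these indices which is congruent to $p+1$ is $s+1$, and that entry changes by $2d_{t+1}-1$. Hence $v_t\ne v_{t'}$, and for $p<q-1$,
$$v_t<v_{t'}\iff d_{t+1}=1.$$

Now take two times of this class whose next symbols differ. Whichever of them comes first, this equivalence puts the one followed by the symbol 1 on the left. For $p=q-1$ all comparisons are reversed. □

**Proof of Proposition 5.2:**
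Put $\varepsilon=4^{-\nu}$, $K=K_\nu$ and $q=q_\nu$.

*Choice of $N$.* For i.i.d. fair bits $D_0,D_1,\dots$ consider the finite chain
$$b_{t+1}=\pi_\nu(D_tK+b_t),\qquad p_{t+1}=p_t+1\bmod q.\tag{9}$$
The graph of $\pi_\nu$ is strongly connected. Each vertex lies on a cycle of length at most $K$, and this length is coprime to $q$. So (9) is irreducible. It is doubly stochastic because $\pi_\nu$ is two-to-one.

Consequently $(b_t,p_t,D_t,D_{t+1})$ is an irreducible chain on $4Kq$ states with uniform invariant law. By the law of large numbers, the following event has probability at least $1-\varepsilon$ for all large $N$ and every starting value $(b_0,p_0)$:

$E_1$: during $0\le t<N$, the number of visits to each state differs from $N/(4Kq)$ by at most $\varepsilon N/(4Kq)$.

Fix such an $N$ with $N\ge3/\varepsilon$, and take $U,U_0,h_0,h_1,p$ from Lemma 5.1.

*Choice of the refinements.* Choose $\mu\ge\nu+2$ with $N4^{-\mu}\le\varepsilon$ and $|U|\le\varepsilon M_\mu$. In generations $\nu+1,\dots,\mu-1$, use (5) with both permutations equal to the identity.

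In generation $\mu$, divide the ordinary digits into consecutive order-preserving copies of $U$ and a remainder of fewer than $|U|$ digits. Use (5) with the permutations which act as $h_0,h_1$ on each copy and fix the remainder.

*The good event.* Let $T$ be balanced and follow $\pi_\mu$. Put $D_0=\lfloor X_0\rfloor$, and consider two more events:

$E_2$: the digits $\nu+1,\dots,\mu$ of $X_0$ are ordinary, and the last one represents an element $v_0\in U_0$ in one of the copies.

$E_3$: $[T(X_t)]_\mu=\pi_\mu([X_t]_\mu)$ for all $t<N$.

By (4), $P(E_2^c)\le\varepsilon+|U|/M_\mu+3/N\le3\varepsilon$. By stationarity, $P(E_3^c)\le\varepsilon$.

Start (9) from $b_0=[X_0-D_0]_\nu$ and $p_0=p(v_0)$, with $p_0=0$ outside $E_2$. These values depend only on the fractional part of $X_0$, which is independent of $D_0,D_1,\dots$. Hence $E_1\cap E_2\cap E_3$ has probability at least $1-5\varepsilon$.

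On this event, (5) and induction give the following for all $t<N$:

- $[X_t]_\nu=D_tK+b_t$;
- the digits $\nu+1,\dots,\mu-1$ of $X_t$ are those of $X_0$;
- the digit $\mu$ stays in the same copy of $U$, where it moves by $v_{t+1}=h_{D_t}(v_t)$, and $p(v_t)=p_t$.

Thus the regressors in a given $\nu$-cell lie in a single $(\mu-1)$-cell, whose length is at most $\varepsilon/K$. They are distinct and are ordered like the $v_t$. Each $\nu$-cell corresponds to $2q$ of the states counted in $E_1$, which gives (S1).

By Lemma 5.1, the signs of the errors $Z_{t+1}=D_{t+1}-1/2$ in a $\nu$-cell form $q-1$ consecutive patterns $+\cdots+-\cdots-$, followed by one pattern $-\cdots-+\cdots+$. Each of these $2q$ constant stretches consists of the visits to one state. By $E_1$ it has length at least $N/(8Kq)=N/(2r_\nu)$. This gives (S2). □

**Proof of Lemma 5.3:**
(i) Let $y_i=m(x_i)+Z_i'$, where $x_i$ is the left end point of the $\nu$-cell containing $X_{(i)}$. The vector $y$ has entries in $[0,2]$ and at most $r$ constant pieces, and $\|Y'-y\|_N\le\omega$. Its wavelet coefficients satisfy $|\theta_{jk}|\le2^{-j/2}$, and at most $r$ of them are non-zero on each level.

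Both threshold rules change $\hat\alpha_{jk}$ by at most $\min(|\hat\alpha_{jk}|,\lambda_{jk})$. By orthonormality,
$$\|\hat m-Y'\|_N^2\le2\|Y'-y\|_N^2+2r\sum_{j<J}\min(2^{-j},\lambda^2)+2r\sum_{j\ge J}2^{-j}.$$
The claim follows from $\min(2^{-j},\lambda^2)\le\lambda2^{-j/2}$.

(ii) Let $\bar m$ be the estimator which averages the responses over the blocks of $n=N2^{-J}$ ranks. It is obtained from (2) by keeping all coefficients with $j<J$ unchanged. Hence
$$\sup|\hat m-\bar m|\le\lambda\sum_{j<J}2^{j/2}\le3\lambda2^{J/2}.\tag{10}$$

Let $x$ lie strictly between the last regressor $X_{(i)}$ of one $\nu$-cell and the first regressor $X_{(i+1)}$ of the next. Then $\bar m(x)$ is an average over ranks in $[i-n+1,i+n]$. Since $n\le N/(2r)$, (S2) shows that all these observations lie in the two cells and have error $+1/2$. So $|\bar m(x)-m(x)-1/2|\le\omega$.

The remaining points $x$ lie in the convex hull of the regressors of one cell, or outside $[X_{(1)},X_{(N)}]$. By (S1) they have $F$-measure at most $4^{-\nu}+1/K_\nu$. There $|\bar m-m-1/2|\le2$.

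(iii) The neighbours of $X_{(i)}$ have ranks within $n-1$ of $i$. For all but at most $2rn$ values of $i$, they lie in the same cell and the same run as $X_{(i)}$, and the estimate is within $\omega$ of $Y_i'$. For the other values the difference is at most 2. This proves the first bound.

For $x$ between two cells as in (ii), the neighbours have ranks in $[i-n+1,i+n]$. The argument for $\bar m$ therefore applies unchanged. □

### 6.3 Proofs for Section 3

**Proof of Theorem 3.1:**
Start with $\pi_0$ and $\mu_0=0$. Suppose that the skeletons up to generation $\mu_{i-1}$ have been chosen. Put $\nu_i=\mu_{i-1}+1$, and let $\pi_{\nu_i}$ be an irreducible refinement. Choose a power of two $N_i$, larger than its predecessors, so that Proposition 5.2 applies and $\gamma_{N_i}\ge r_{\nu_i}$. Continue the sequence to the generation $\mu_i$ given by that proposition.

Let $T$ be the limit from Proposition 4.4(i), and put $m=T+1/2$. Then (H1) holds and $F$ is invariant. Since $T$ follows every $\pi_{\mu_i}$, the sample of size $N_i$ is $\nu_i$-sorted with probability tending to one. This proves (i).

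Parts (ii)–(iv) follow from Lemma 5.3, because $r_{\nu_i}\le\gamma_{N_i}$, $\omega\to0$ and $\|Y'-m\|_N=1/2$.

Finally, let $f$ be continuous on $[0,2]$. By (S1), $N_i^{-1}\sum_{t<N_i}f(X_t)\to\int f\,dF$ in probability. Birkhoff's theorem then gives $\mathcal E(f(X_0)\mid\mathcal I)=\int f\,dF$, where $\mathcal I$ is the shift-invariant $\sigma$-field. By approximation in $L_1(dF)$, this identity extends to indicators. For an invariant set $A$ it reads $1_A(X_0)=F(A)$ almost surely. So the process is ergodic. □

**Proof of Proposition 3.2:**
Let $F$ be the marginal law. The pairs $(X_t,Z_{t+1})$ are stationary and ergodic, and each has independent components. The ergodic theorem and the usual Glivenko–Cantelli argument give, almost surely and for both signs,
$$\sup_I\big|N^{-1}\#\{t<N:X_t\in I,\ Z_{t+1}=\pm1/2\}-F(I)/2\big|\to0,$$
where the supremum is over all intervals.

The open interval spanned by the regressors of a run contains no observation with an error of the opposite sign. So its $F$-measure is $o(1)$, uniformly over runs. As $F$ is continuous, its closure contains $o(N)$ regressors. The longest run therefore has length $o(N)$, and $R_N\to\infty$. □

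**Proof of Theorem 3.3:**
Fix an infinite sequence of irreducible refinements. Let $\nu(N)\to\infty$ so slowly that, for large $N$, Proposition 5.2 applies to $\pi_0,\dots,\pi_{\nu(N)}$ and $r_{\nu(N)}\le\gamma_N$. Continue these skeletons as in that proposition, apply Proposition 4.4(ii) to the resulting finite sequence, and put $m_N=T+1/2$.

The sample is $\nu(N)$-sorted with probability tending to one. Since the constants in (H1) do not depend on $N$, Lemma 5.3 concludes the proof as before. □

**Proof of Corollary 3.4:**
The statements about the law of $\xi_t$ are immediate. Write
$$\xi_t=2\sqrt{2/\pi}\,Z_t+\xi_t^\circ,\qquad \xi_t^\circ=2Z_t\big(|G_t|-\sqrt{2/\pi}\big).$$
By (10) it suffices to treat the block averages, which are linear in the responses.

Given the whole process $(X_t)$, the $\xi_t^\circ$ are independent and centred, with variance at most one. The expected squared $L_2(dF)$-norm of their block averages is therefore at most $2^J/N\to0$. For the remaining part of the responses, repeat the proof of Lemma 5.3(ii), with the bounded, uniformly continuous function $f$ in place of $m$ and $\sqrt{2/\pi}$ in place of $1/2$. □

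**Proof of Theorem 3.5:**
Let $\widetilde X_t$ be the variables used for ranking, and put $\lambda=\kappa\sqrt{\log N/N}$. In both cases, for $t\ge1$ and given the past up to time $t-1$, the variable $\widetilde X_t$ falls in an interval $I$ with probability at most $C_0N|I|^\rho$. Put $\Delta=N^{-4/\rho}$. Outside an event of probability $O(1/N)$, the $\widetilde X_t$ are more than $\Delta$ apart. Every block of ranks is then cut out by an interval with end points in a fixed grid of $O(1/\Delta)$ points.

For grid points $x\le y\le z$, put $e_t=1_{[x,y)}(\widetilde X_t)-1_{[y,z)}(\widetilde X_t)$. Hoeffding's lemma and successive conditioning give, for every real $s$,
$$\mathcal E\exp\Big(s\sum_te_tZ_{t+1}-\tfrac12s^2z_0^2\sum_te_t^2\Big)\le1.$$
Hence, for $1\le n\le N$,
$$P\Big(\sum_te_t^2=n,\ \Big|\sum_te_tZ_{t+1}\Big|>\tfrac\kappa2\sqrt{n\log N}\Big)\le2N^{-\kappa^2/(8z_0^2)}.$$
There are $O(N^{12/\rho+1})$ choices of $(x,y,z,n)$. So, outside an event of probability $O(1/N)$, all scaling and wavelet coefficients of $Z'$ have modulus at most $\lambda/2$. On the exceptional event, $\|\hat m-m\|_N\le|S|+z_0$.

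Let $\theta_{jk}$ be the wavelet coefficients of the values $m(X_t)$, listed in rank order. On the good event, both threshold rules satisfy
$$|\delta^{(\cdot)}(\hat\alpha_{jk},\lambda)-\theta_{jk}|\le3\min(|\theta_{jk}|,\lambda).$$

Let $\ell_{jk}$ be the range of the $X_t$ in block $(j,k)$. Then $\sum_k\ell_{jk}\le|S|+2$ and $|\theta_{jk}|\le L2^{-j/2}\ell_{jk}^\beta$. Since $\min(\theta^2,\lambda^2)\le|\theta|^{1/\beta}\lambda^{2-1/\beta}$,
$$\sum_k\min(\theta_{jk}^2,\lambda^2)\le\min\big(2^j\lambda^2,\ C\lambda^{2-1/\beta}2^{-j/(2\beta)}\big).$$
Splitting the sum over $j$ at $2^j=\lambda^{-2/(2\beta+1)}$ gives $O(\lambda^{4\beta/(2\beta+1)})$. The scaling coefficients contribute at most $2^{j_0}\lambda^2$, which completes the proof. □
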